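# Wasserstein distance, entropy and horizon-free stability in multistage stochastic programming

Claude

*Autonomous unpublished manuscript*

Multistage stochastic programs are studied under perturbations of the data that also change the information of the decision maker. The programs need not be convex, but they must depend on the data in a Lipschitz manner and allow a deviation of the state to be repaired at bounded cost. For square integrable data whose unperturbed law has finite differential entropy, we estimate the change of the optimal value through the ordinary Wasserstein distance and the loss of entropy. If the unperturbed law has bounded Fisher information per stage, the estimate per stage has the optimal square-root order and its constants are independent of the horizon. For stationary data with finitely many values, the long-run optimal values of all such programs converge if and only if the finite-dimensional distributions and the entropy rates converge. Optimal decisions are treated for smooth strongly convex costs.

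Keywords: Multistage stochastic programs, stability, Wasserstein distance, entropy, directed information.

## 1. Introduction

The data process $\xi=(\xi_1,\dots,\xi_T)$ of a multistage stochastic program plays two roles. It enters the costs and constraints, and it determines what is known at each stage. A small change of its values may reveal much about the future. We ask what must be controlled, besides the size of the change, to keep the program stable, and we look for an answer that does not deteriorate as $T$ grows.

Let $\xi_t$ take values in a closed set $\Xi\subseteq\mathbb R^d$, and write $\xi^t:=(\xi_1,\dots,\xi_t)$. Our model is

$$\varphi(\xi):=\inf\Big\{E\sum_{t=1}^T c_t(x_{t-1},x_t,\xi_t):\ x_t\in X_t\text{ is a Borel function of }\xi^t\Big\}.\tag{1.1}$$

The state spaces $X_t$ are standard Borel spaces and $x_0\in X_0$ is given. The costs $c_t:X_{t-1}\times X_t\times\Xi\to[0,\infty]$ are Borel, and the value $\infty$ expresses constraints.

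Fiedler and Römisch [7] study linearly constrained convex models under perturbations that are small in norms such as $\max_t\|\xi_t-\eta_t\|_{L_q}$, with the $\sigma$-algebras held fixed. For two stages they pass to the Wasserstein distance of the laws [7, remark 3.4]. For more stages this step fails, because the filtration moves with the data. Heitsch, Römisch and Strugarek [10] therefore add a distance of filtrations, and Pflug and Pichler [18] use the nested distance; see also [2].

Other estimates avoid such distances at the price of regularity assumptions. Küchler [11] and Blanchet, Larsson, Park and Wiesel [4] assume continuity of the conditional laws, as does the relative entropy bound in [3]. The closest result is due to Acciaio, Hou and Pammer [1]. They bound the nested distance by the power $k/(k+1)$ of the Wasserstein distance when both laws have Sobolev densities of order $k$, with constants depending on $T$.

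We show that the filtration distance can be replaced by one number, the loss of entropy. Let $w$ be the $L_2$-Wasserstein distance of the laws of $\xi$ and $\eta$ divided by $\sqrt T$, so that $w\le\max_t\|\xi_t-\eta_t\|_{L_2}$. Let $e:=(h(\xi)-h(\eta))/T$, where $h$ is differential entropy. Suppose that the program has Lipschitz constant $L$ and repair cost $K$ in the sense of (A1) below, and that $\xi$ has Fisher information at most $JT$. Then, for square integrable data and finite optimal values,

$$\frac{|\varphi(\eta)-\varphi(\xi)|}{T}\le Lw+C\sqrt w+K\sqrt{e_+/2},\tag{1.2}$$

where $C$ depends only on $K,L,J,d$. Neither process has to be Markovian or mixing, and no smoothness is required of the law of $\eta$. For stationary finite-valued data we prove that convergence of the entropy rate is also necessary for the stability of all programs in this class.

The idea that a little information about the future has little value is known in other settings. It appears in the work of Blum and Burch [5] and Mikkelsen [15] on online algorithms, and in that of Permuter, Kim and Weissman [17] on portfolio growth. Here no information budget is given, and we have to extract one from the two laws.

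Section 2 introduces a transport problem with restarts. For compact $\Xi$ it gives exactly the worst-case change of the optimal value. Section 3 contains the main estimate (theorem 3.1), its consequences for values and decisions, and three examples showing sharpness. Section 4 characterizes long-run stability for stationary data in a compact set.

## 2. A stability result for transport with restarts

All data processes are integrable and $\Xi$-valued, $|\cdot|$ is the Euclidean norm, and $\mathcal L(\cdot\mid\cdot)$ denotes a conditional law. We write $D(\cdot\|\cdot)$ for relative entropy and $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information, with natural logarithms. Total variation takes values in $[0,1]$, so Pinsker's inequality reads $\mathrm{TV}^2\le D/2$.

Fix $K,L>0$. Let $\mathcal P_T$ be the class of programs (1.1) with the following properties.

**(A1)** There are Borel functions $\rho_t:X_t\times X_t\to[0,K]$ with $\rho_0(x_0,x_0)=0$, and for each $t\geq1$ a Borel map $(u,x,z,u',z')\mapsto x'\in X_t$, such that

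$$c_t(u',x',z')+\rho_t(x',x)\le c_t(u,x,z)+\rho_{t-1}(u',u)+L|z'-z|$$

for all $u,u'\in X_{t-1}$, $x\in X_t$ and $z,z'\in\Xi$.

**(A2)** The optimal value is finite for at least one data process.

One may read $\rho_t(x',x)$ as the price of being in state $x'$ instead of $x$. In particular, (A1) holds with $x':=x$ and $\rho_t(x',x):=K1_{\{x'\ne x\}}$ if the costs are finite and

$$|c_t(u',x,z')-c_t(u,x,z)|\le K1_{\{u'\ne u\}}+L|z'-z|.\tag{2.1}$$

Further cases are discussed in remark 2.3.

A *simulation of $\eta$ from $\xi$* is a sequence of random vectors $S_t\in\Xi^t$, $t=1,\dots,T$, such that $S_t$ has the law of $\eta^t$ and is a Borel function of $(\xi^t,U)$. Here $U$ is a random element independent of $\xi$. We write $S_t=(S_t^-,s_t)$ with $s_t\in\Xi$. The simulation *restarts* at $t\ge2$ if $S_t^-\ne S_{t-1}$, that is, if it revises the history produced so far. Put

$$R(\xi,\eta):=\inf E\Big[L\sum_{t=1}^T|\xi_t-s_t|+K\sum_{t=2}^T1_{\{S_t^-\ne S_{t-1}\}}\Big],\tag{2.2}$$

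where the infimum runs over all simulations. An independent copy of $\eta$ shows that $R$ is finite. The second assertion below is a sequential analogue of Le Cam's randomization criterion [12].

**PROPOSITION 2.1**

(i) For every program in $\mathcal P_T$, all optimal values are finite and $\varphi(\xi)-\varphi(\eta)\le R(\xi,\eta)$.

(ii) If $\Xi$ is compact, then $\sup_{\mathcal P_T}\,[\varphi(\xi)-\varphi(\eta)]=R(\xi,\eta)$.

*Proof*

Take a simulation and a policy for $\eta$, given by Borel maps $y_t:\Xi^t\to X_t$ and $y_0:=x_0$. Define $x_t$ recursively as the point $x'$ that (A1) assigns to

$$(u,x,z)=(y_{t-1}(S_t^-),y_t(S_t),s_t),\qquad (u',z')=(x_{t-1},\xi_t).$$

With $r_t:=\rho_t(x_t,y_t(S_t))$ and $r_0:=0$ we obtain

$$c_t(x_{t-1},x_t,\xi_t)+r_t\le c_t(y_{t-1}(S_t^-),y_t(S_t),s_t)+r_{t-1}+K1_{\{\text{restart at }t\}}+L|\xi_t-s_t|.$$

Sum over $t$ and take expectations. Since $S_t$ has the law of $\eta^t$, the first terms on the right add up to the expected cost of $y$ under $\eta$. For each fixed value of $U$, the process $x$ is a policy for $\xi$. Its expected cost is therefore at least $\varphi(\xi)$. This gives $\varphi(\xi)\le\varphi(\eta)+R(\xi,\eta)$, and (A2) yields finiteness.

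For (ii), let $\mathcal C$ be the set of laws of $(\xi,S_1,\dots,S_T)$ obtained as in the definition of a simulation, but without prescribing the laws of the $S_t$. By successive sampling from conditional laws, these are exactly the laws with the given $\xi$-marginal under which $(S_1,\dots,S_t)$ and $\xi$ are conditionally independent given $\xi^t$, for every $t$. This means that

$$E\big[g(\xi^t,S_1,\dots,S_t)\,(f(\xi)-E[f(\xi)\mid\xi^t])\big]=0$$

for all continuous $f,g$. The law of $\xi$ is fixed, and $E[f(\xi)\mid\xi^t]$ can be approximated in $L_1$ by continuous functions of $\xi^t$. Hence these linear conditions are weakly closed, and $\mathcal C$ is convex and weakly compact.

Let $\lambda=(\lambda_t)$ range over the continuous functions $\lambda_t:\Xi^t\to\mathbb R$ with $E\lambda_t(\eta^t)=0$. Add $\sum_tE\lambda_t(S_t)$ to the expectation in (2.2). The result is affine and lower semicontinuous on $\mathcal C$, and affine and continuous in $\lambda$. Its supremum over $\lambda$ is infinite unless every $S_t$ has the law of $\eta^t$. By the minimax theorem [22],

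$$R(\xi,\eta)=\sup_\lambda\varphi_\lambda(\xi),$$

where $\varphi_\lambda$ is the optimal value for $X_t:=\Xi^t$ and

$$c_t(u,(x^-,s),z):=L|z-s|+K1_{\{t\ge2,\ x^-\ne u\}}+\lambda_t(x^-,s).$$

The policy $x_t=\eta^t$ shows that $\varphi_\lambda(\eta)\le0$. These costs satisfy (2.1), and adding constants makes them nonnegative without changing differences of values. Together with (i), this proves (ii). □

For $\xi$ and $\eta$ defined on one probability space, the directed information [14] from the past of $\eta$ to $\xi$ is

$$I(\eta\to\xi):=\sum_{t=2}^TI_t,\qquad I_t:=I(\eta^{t-1};\xi_t\mid\xi^{t-1}).$$

**COROLLARY 2.2**

For every coupling of $\xi$ and $\eta$,

$$R(\xi,\eta)\le L\sum_{t=1}^TE|\xi_t-\eta_t|+K\sqrt{T\,I(\eta\to\xi)/2}.\tag{2.3}$$

Moreover, for every stochastic kernel of the form $Q(dy\mid z)=\prod_tq(dy_t\mid z_t)$,

$$I(\eta\to\xi)\le D\big(\mathcal L(\xi,\eta)\,\|\,\mathcal L(\xi)\otimes Q\big).\tag{2.4}$$

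*Proof*

We construct a simulation in which $(\xi^t,S_t)$ has the law of $(\xi^t,\eta^t)$. Draw $S_1$ from $\mathcal L(\eta_1\mid\xi_1)$, and suppose that $S_{t-1}$ has been constructed. As the randomization is independent of $\xi$, the law of $S_{t-1}$ given $\xi^t$ is $\mathcal L(\eta^{t-1}\mid\xi^{t-1})$.

Use a maximal coupling to pass from $S_{t-1}$ to a vector $S_t^-$ with conditional law $\mathcal L(\eta^{t-1}\mid\xi^t)$. The usual construction from densities is measurable in $\xi^t$. Then draw $s_t$ from $\mathcal L(\eta_t\mid\xi^t,\eta^{t-1}=S_t^-)$. The probability of a restart at $t$ is

$$E\,\mathrm{TV}\big(\mathcal L(\eta^{t-1}\mid\xi^t),\mathcal L(\eta^{t-1}\mid\xi^{t-1})\big)\le\sqrt{I_t/2}.$$

The Cauchy–Schwarz inequality now gives (2.3).

For (2.4), expand the right-hand side by the chain rule in the order $\xi_1,\eta_1,\xi_2,\eta_2,\dots$. Under $\mathcal L(\xi)\otimes Q$, the law of $\xi_t$ given $(\xi^{t-1},\eta^{t-1})$ is $\mathcal L(\xi_t\mid\xi^{t-1})$. The term belonging to $\xi_t$ is therefore $I_t$, and the other terms are nonnegative. □

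*Remark 2.3*

Condition (2.1) holds with constants independent of $T$ for

$$c_t(u,x,z)=g(x)+\min\{q^\top y:Ay=z-Bu-Cx,\ y\ge0\},$$

provided that the recourse is complete, $q\ge0$, $g$ is finite and nonnegative, and the states lie in a fixed bounded set. Integer restrictions on the states are allowed.

Hard constraints are also possible. For a reservoir with level $x\in[0,V]$ and inflow $z_+$, let $c_t=f(u+z_+-x)$ if $x\le u+z_+$, and $c_t=\infty$ otherwise. Assume that $f\ge0$ is nonincreasing and $L$-Lipschitz. Then (A1) holds with $x':=\min\{x,u'+z'_+\}$, $\rho_t(x',x):=L(x-x')_+$ and $K:=LV$.

For fixed $T$, the models of [7] with bounded polyhedra, compact $\Xi$ and relatively complete recourse on $\Xi$ satisfy (A1) as well. Take the decision history as the state, apply Hoffman's theorem at each stage, and let $\rho_t$ be a suitable multiple of the distance. The constants may then grow with $T$. This cannot be avoided: for $x_0=1$, $0\le x_t\le\min\{x_{t-1},\xi_t\}$ and costs $1-x_t$, changing the first entry of $\xi=(1,\dots,1)$ to $0$ raises the value from $0$ to $T$.

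A bicausal coupling has zero directed information in both directions. Hence $R$ is at most $L$ times the nested distance with cost $\sum_t|\xi_t-\eta_t|$. It can be much smaller.

**EXAMPLE 2.4**

Let $B,B'$ be independent fair signs, $\xi:=(B',B,\dots,B)$ and $\eta:=(B,\dots,B)$. In every bicausal coupling of their laws, $\eta_1$ is independent of $\xi_2$. The nested distance is thus at least $T-1$. On the other hand, a restart at stage 2 gives $R(\xi,\eta)\le K/2$, and an independent first sign gives $R(\eta,\xi)\le L$.

## 3. Stability in terms of Wasserstein distance and entropy

For a square integrable process $\xi$ with density $p$ on $\mathbb R^{dT}$, let $h(\xi):=-\int p\log p\in[-\infty,\infty)$. Put $h(\xi):=-\infty$ if there is no density. Let $N$ be a standard Gaussian vector in $\mathbb R^{dT}$ independent of $\xi$. If $h(\xi)$ is finite, define

$$w:=\frac{W_2(\mathcal L(\xi),\mathcal L(\eta))}{\sqrt T},\qquad e:=\frac{h(\xi)-h(\eta)}T,\qquad\Delta(\sigma):=\frac{h(\xi+\sigma N)-h(\xi)}T.$$

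We have $\Delta\ge0$. Moreover, $\Delta(\sigma)\to0$ as $\sigma\to0$, because $h$ is upper semicontinuous with respect to $W_2$. We can now state the main result.

**THEOREM 3.1**

Let $\xi,\eta$ be square integrable with $h(\xi)>-\infty$. For $\sigma>0$ put

$$a:=w+\sigma\sqrt{2d},\qquad b:=\frac{w^2}{2\sigma^2}+\Delta(\sigma).$$

Then there is a coupling of $\xi$ and $\eta$ with

$$E|\xi-\eta|^2\le Ta^2,\qquad I(\xi\to\eta)\le Tb,\qquad I(\eta\to\xi)\le T(b+e).\tag{3.1}$$

Consequently, every program in $\mathcal P_T$ satisfies

$$-La-K\sqrt{(b+e)/2}\ \le\ \frac{\varphi(\eta)-\varphi(\xi)}T\ \le\ La+K\sqrt{b/2}.\tag{3.2}$$

*Proof*

We start from an optimal coupling, add noise, and remove the noise again by sampling from the posterior law. Let $(\xi',\eta)$ be a $W_2$-optimal coupling of the two laws. Put $\zeta:=\xi'+\sigma N$, with $N$ independent of $(\xi',\eta)$. Let $q$ be the density of $\sigma N$ and $p_\sigma:=p*q$. Given $(\xi',\eta,\zeta)$, draw $\xi$ from the density

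$$x\mapsto p(x)\,q(\zeta-x)/p_\sigma(\zeta).$$

Then $\xi$ and $\xi'$ are conditionally independent and identically distributed given $\zeta$. In particular $\xi$ has the required law, and

$$E|\xi-\xi'|^2=2E\big|\xi'-E[\xi'\mid\zeta]\big|^2\le2E|\xi'-\zeta|^2=2dT\sigma^2.\tag{3.3}$$

The triangle inequality gives the first estimate in (3.1).

Let $\gamma_m$ be the law of $m+\sigma N$. Convexity of relative entropy yields

$$E\,D(\mathcal L(\zeta\mid\eta)\,\|\,\gamma_\eta)\le\frac{E|\xi'-\eta|^2}{2\sigma^2}=\frac{Tw^2}{2\sigma^2}.$$

The formula for the posterior density yields

$$E\,D(\mathcal L(\xi\mid\zeta)\,\|\,\gamma_\zeta)=E\log\frac{p(\xi)}{p_\sigma(\zeta)}=T\Delta(\sigma).\tag{3.4}$$

Let $\Gamma$ be the law of $(\eta,\zeta,\xi)$, and put

$$\Gamma_0(dy,dz,dx):=\mathcal L(\eta)(dy)\,q(z-y)\,q(x-z)\,dz\,dx.$$

The chain rule and the two preceding estimates give $D(\Gamma\|\Gamma_0)\le Tb$. Deleting the coordinate $z$ does not increase relative entropy. It turns $\Gamma_0$ into $\mathcal L(\eta)\otimes Q$, where $Q$ adds independent Gaussian noise of variance $2\sigma^2$ to every coordinate. By (2.4), with the roles exchanged, $I(\xi\to\eta)\le Tb$.

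For the last estimate in (3.1) we may assume that $\eta$ has a density $r$ with finite entropy, since otherwise $e=\infty$. Put

$$\Gamma_1(dy,dz,dx):=p(x)\,q(z-x)\,q(y-z)\,dy\,dz\,dx.$$

Since $q$ is symmetric, the ratio of the densities of $\Gamma_0$ and $\Gamma_1$ is $r(y)/p(x)$, $\Gamma$-almost everywhere. Therefore

$$D(\Gamma\|\Gamma_1)=D(\Gamma\|\Gamma_0)+E\log r(\eta)-E\log p(\xi)\le T(b+e).$$

Deleting $z$ and applying (2.4) gives $I(\eta\to\xi)\le T(b+e)$. Finally, (3.2) follows from proposition 2.1(i) and (2.3), used in both directions. □

For fixed $T$ and a law with finite entropy, a Wasserstein-small perturbation can thus destabilize a program only by lowering the entropy. The next result gives two settings in which this holds uniformly in $T$. The Fisher information of $\xi$ is $4\int|\nabla\sqrt p|^2$ if $\sqrt p\in H^1(\mathbb R^{dT})$, and $\infty$ otherwise. It is at most $dT/\sigma_0^2$, for instance, whenever $\xi=S+\sigma_0N$ with an arbitrary process $S$ independent of $N$.

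**COROLLARY 3.2**

Let $\xi,\eta$ be square integrable and consider any program in $\mathcal P_T$.

(i) Suppose that $\xi$ has Fisher information at most $JT$. Then (1.2) holds with

$$C:=L\sqrt{2d}\,J^{-1/4}+KJ^{1/4}/\sqrt2.$$

If $\eta$ satisfies the same Fisher information bound, the term containing $e$ can be omitted.

(ii) Let $\xi$ be the initial segment of a fixed stationary process with $\inf_Th(\xi^T)/T>-\infty$. For each $\varepsilon>0$ there is a $\delta>0$, independent of $T$, $\eta$ and the program, such that $w\le\delta$ and $e\le\delta$ imply $|\varphi(\eta)-\varphi(\xi)|\le\varepsilon T$.

*Proof*

The Gaussian logarithmic Sobolev inequality [9] states that

$$D(\nu\|\gamma_m)\le\frac{\sigma^2}2\int\Big|\nabla\log\frac{d\nu}{d\gamma_m}\Big|^2d\nu.$$

Apply it to $\nu=\mathcal L(\xi\mid\zeta)$, whose density with respect to $\gamma_\zeta$ is proportional to $p$, and average over $\zeta$. Since $h(\zeta)$ is finite, the computation (3.4) shows that $h(\xi)$ is finite and $\Delta(\sigma)\le\sigma^2J/2$. We may assume $w>0$. The choice

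$$\sigma^2:=w/\sqrt J\tag{3.5}$$

gives $b\le w\sqrt J$, and (3.2) implies (1.2). The upper bound in (3.2) does not contain $e$. Applying it with the roles exchanged proves the rest of (i).

For (ii), write $\Delta_T$ to indicate the horizon. The entropy per stage of a stationary process is nonincreasing in $T$. Let $\bar h$ be its limit for $\xi$. For $T\ge k$ we then have

$$\Delta_T(\sigma)\le\Delta_k(\sigma)+h(\xi^k)/k-\bar h.$$

Hence $\sup_T\Delta_T(\sigma)\to0$ as $\sigma\to0$. Choose first $\sigma$ and then $\delta$ in (3.2). □

For finite-valued data no regularity assumption is needed.

**COROLLARY 3.3**

Let $\Xi$ have $m\ge2$ elements. Suppose that some coupling satisfies $\sum_tP(\xi_t\ne\eta_t)\le\varepsilon T$, where $0<\varepsilon\le1/2$. Then every program in $\mathcal P_T$ satisfies

$$\frac{|\varphi(\eta)-\varphi(\xi)|}T\le L\varepsilon\operatorname{diam}\Xi+K\sqrt{\psi(\varepsilon)/2},$$

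where $\psi(\varepsilon):=\varepsilon\log\frac{m-1}\varepsilon+(1-\varepsilon)\log\frac1{1-\varepsilon}$.

*Proof*

As in the proof of Fano's inequality, let $q(y\mid z)$ equal $1-\varepsilon$ for $y=z$ and $\varepsilon/(m-1)$ otherwise. The right-hand side of (2.4) is at most $-E\log Q(\eta\mid\xi)\le T\psi(\varepsilon)$. The same holds with the roles exchanged. Apply (2.3) and proposition 2.1(i). □

*Remark 3.4*

Theorem 3.1 also applies to scenario trees. Let $\Xi=\mathbb R^d$, and let $\eta$ take finitely many values in the grid $\delta\mathbb Z^{dT}$, with Shannon entropy $H(\eta)$. Add an independent vector that is uniform on $[0,\delta)^{dT}$. Both directed informations between $\eta$ and the new process vanish, so the optimal value changes by at most $LT\delta\sqrt d$. The distance $w$ changes by at most $\delta\sqrt d$, and for the new process

$$e=\frac{h(\xi)-H(\eta)}T-d\log\delta.$$

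The information term is thus computed from $h(\xi)$, the mesh and the scenario probabilities.

With the choice (3.5), the nonnegativity of $I(\eta\to\xi)$ in (3.1) gives $-e\le w\sqrt J$. This is the flat case of the HWI inequality of Otto and Villani [16], so (3.1) is a nonanticipative refinement of that inequality. The approach to HWI by Gaussian smoothing goes back to Y. Wu (see [20]). Wasserstein continuity of entropy is studied in [19].

We next show that smoothness and strong convexity restore a Lipschitz estimate of the kind considered in [7], and also control the decisions.

**(A3)** $\Xi=\mathbb R^d$, and the $X_t$ are compact convex subsets of Euclidean spaces. Each $c_t$ is finite and continuously differentiable. Its gradient in $(u,x)$ is bounded by $G$, and $c_t-\frac\alpha2|x|^2$ is convex in $(u,x)$, where $\alpha>0$. Its gradient in $z$ is bounded by $L$ and is $\beta$-Lipschitz in $z$.

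**THEOREM 3.5**

Suppose (A3). Let $\xi,\eta$ be square integrable, and let $\xi$ have Fisher information at most $JT$. Put

$$\theta:=(2L+\beta d/\sqrt J)\,w,\qquad\kappa:=2G^2/\alpha.$$

Then there are almost surely unique optimal policies $x$ for $\xi$ and $y$ for $\eta$, and

$$-\theta-\kappa(w\sqrt J+e)\le\frac{\varphi(\eta)-\varphi(\xi)}T\le\theta+\kappa w\sqrt J.$$

If $w>0$, the coupling of theorem 3.1 with the choice (3.5) satisfies

$$\frac\alpha{2T}\sum_{t=1}^TE|x_t-y_t|^2\le2\theta+\kappa(2w\sqrt J+e).$$

*Proof*

Write $F(x,\xi)$ for the expectation in (1.1). It is continuous and strongly convex on a closed bounded convex set of policies in $L_2$. This gives existence and uniqueness. The case $w=0$ is trivial, so we work with the stated coupling.

Let $g_t^-$ and $g_t$ be the gradients of $c_t$ in its first and second arguments at $(x_{t-1},x_t,\xi_t)$, and put $g^-_{T+1}:=0$. Strong convexity gives

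$$F(y,\xi)-\varphi(\xi)\ge\sum_tE\Big[\langle g_t+g^-_{t+1},y_t-x_t\rangle+\frac\alpha2|y_t-x_t|^2\Big].$$

The process $(E[y_t\mid\xi^t])_t$ is a policy for $\xi$. Testing the optimality of $x$ against it yields

$$\sum_tE\langle g_t+E[g^-_{t+1}\mid\xi^t],y_t-x_t\rangle\ge0.$$

In the preceding lower bound we may therefore replace $g_t+g_{t+1}^-$ by

$$m_t:=E[g^-_{t+1}\mid\xi^t,\eta^t]-E[g^-_{t+1}\mid\xi^t].$$

As $g^-_{t+1}$ is a function of $\xi^{t+1}$ bounded by $G$, Pinsker's inequality gives $E|m_t|^2\le2G^2I_{t+1}$ for $t<T$. Using $\langle m,v\rangle\ge-|m|^2/\alpha-\alpha|v|^2/4$, we obtain

$$F(y,\xi)-\varphi(\xi)\ge\frac\alpha4\sum_tE|y_t-x_t|^2-\kappa I(\eta\to\xi).\tag{3.6}$$

The same argument applies with $(x,\xi)$ and $(y,\eta)$ exchanged.

It remains to change the data at fixed decisions. Put $v:=E[\xi\mid\zeta]-\zeta$. A law with mean $m'$ has relative entropy at least $|m'-m|^2/(2\sigma^2)$ with respect to $\gamma_m$. Hence (3.4) gives

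$$E|v|^2\le2\sigma^2T\Delta(\sigma)\le Tw^2.$$

Let $g:=(\nabla_zc_t(y_{t-1},y_t,\xi'_t))_t$. This is a function of $(\xi',\eta)$ with $|g|\le L\sqrt T$. By the construction of the coupling,

$$E\langle g,\xi-\xi'\rangle=E\langle g,v+\sigma N\rangle=E\langle g,v\rangle\le LTw.$$

Taylor's formula and (3.3) now give $F(y,\xi)-F(y,\xi')\le LTw+\beta dT\sigma^2$. Also $F(y,\xi')-F(y,\eta)\le LTw$. Thus

$$F(y,\xi)\le\varphi(\eta)+T\theta.$$

Since $(\xi,\zeta,\xi')$ and $(\xi',\zeta,\xi)$ have the same law, expansion around $\xi$ gives in the same way $F(x,\eta)\le\varphi(\xi)+T\theta$. Insert these bounds and (3.1) into (3.6) and its counterpart. The two resulting inequalities give the value estimates, and their sum gives the estimate for the decisions. □

The following examples use a linear program with $X_t=[-1,1]$, $x_0=0$ and

$$c_t(u,x,z):=\frac K2(1-u\chi(z)),\qquad\chi(z):=\max\{-1,\min\{1,2Lz/K\}\},\tag{3.7}$$

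where $d=1$ and $L\ge K/2$. It satisfies (2.1), and

$$\varphi(\xi)=\frac K2\Big(T-\sum_{t=2}^TE\big|E[\chi(\xi_t)\mid\xi^{t-1}]\big|\Big).$$

**EXAMPLE 3.6** (the entropy term)

Let the $\xi_t$ be independent and uniform on $[-1,1]$. Let the $|\eta_t|$ be independent and uniform on $[0,1]$, and let $D_t=\pm1$ encode the $j$th binary digit of $|\eta_t|$. Give $\eta_1$ an independent fair sign. Give $\eta_{t+1}$ the sign $D_tZ_t$, where the $Z_t$ are further independent signs with mean $r\in(0,1)$.

The signs and the first $j-1$ digits have the same joint law for both processes, so $w\le2^{1-j}$. The conditional density of $\eta_{t+1}$ is $(1+rD_t\operatorname{sign}z)/2$. Hence, for every $j$,

$$e=\Big(1-\frac1T\Big)\Big(\frac{r^2}2+O(r^4)\Big),\qquad\frac{\varphi(\xi)-\varphi(\eta)}T=\Big(1-\frac1T\Big)\Big(1-\frac K{4L}\Big)\frac{Kr}2.$$

As $j\to\infty$ and then $\sigma\to0$, the lower bound in (3.2) tends to $-K\sqrt{e/2}$. Taking $r$ small and $T$ and $L/K$ large shows that neither the exponent nor the constant of this term can be improved.

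**EXAMPLE 3.7** (the exact modulus for binary data)

Let $\Xi=\{-1,1\}$ and $L\ge K/2$. Take the supremum of $|\varphi(\eta)-\varphi(\xi)|/T$ over all horizons, programs and processes admitted in corollary 3.3. We claim that it equals

$$(1+o(1))\,K\sqrt{\tfrac12\varepsilon\log(1/\varepsilon)}\qquad(\varepsilon\to0).$$

The corollary gives the upper bound. The lower bound combines syndrome embedding [6] with signalling about the next block, as in [8].

Let $\xi$ consist of independent fair signs, arranged in $n:=\lceil1/\varepsilon\rceil$ blocks of length $n$. Put $k:=\lfloor\log_2n\rfloor$. There are vectors $v_i\in\{-1,1\}^n$, $i\in\mathbb F_2^k$, such that a block $B$ of fair signs satisfies

$$E\max_i\langle v_i,B\rangle\ge(1-o(1))\sqrt{2n\log n}.$$

Indeed, choose the $v_i$ independently and uniformly. The $2^k\ge n/2$ inner products are then independent sums of $n$ fair signs. For fixed $s\in(0,1)$, each exceeds $s\sqrt{2n\log n}$ with probability $n^{-s^2+o(1)}$, by Stirling's formula. Their maximum therefore exceeds this level with probability tending to one, and its negative part has mean at most $\sqrt n$.

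Label the first $2^k$ positions of each block by the elements of $\mathbb F_2^k$. The syndrome of a block is the sum of the labels at which it equals $-1$. One sign change can produce any prescribed syndrome. Obtain $\eta$ by changing one sign in each block except the last, so that the syndrome becomes an index $i$ maximizing the inner product of $v_i$ with the next block of $\xi$.

At most a fraction $\varepsilon$ of the entries is changed. An observer of $\eta$ can read $i$ and use the entries of $v_i$ as decisions for the next block. In (3.7) this saves at least $\frac K2(E\max_i\langle v_i,B\rangle-2)$ in each block after the first. Since $\varphi(\xi)=KT/2$, the claim follows.

**EXAMPLE 3.8** (smoothness does not improve the exponent)

For fixed $T$, smoother densities allow exponents arbitrarily close to one [1]. Uniformly in $T$, the exponent $1/2$ in corollary 3.2(i) is optimal even if both laws are convolutions with the standard Gaussian law.

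We use the Gaussian wiretap theorem [13] in the following form. Fix $0<\varepsilon\le1$ and a rate below $\frac12\log_2\frac{1+(1+\varepsilon)^2}2$ bits per symbol. A uniform message $M$ of this rate can be encoded, with independent randomization, into $S\in\mathbb R^n$ with $E|S|^2\le n$, such that as $n\to\infty$ the message can be decoded from $(1+\varepsilon)S+N$ with vanishing error probability, while $I(M;S+N)=o(n)$.

The rate bound is at least $\varepsilon/2$. Choose an odd $\ell$ with $2/\varepsilon<\ell\le4/\varepsilon$, let $\ell$ divide $n$, and put $T:=2n$. Split independent fair signs $B_{n+1},\dots,B_{2n}$ into groups of length $\ell$. Let $M$ be the vector of their majorities, and encode it as above. Define

$$\xi_t:=S_t+N_t,\quad\eta_t:=(1+\varepsilon)S_t+N_t\quad(t\le n),\qquad\xi_t:=\eta_t:=B_t+N_t\quad(t>n).$$

Then $w\le\varepsilon$, and both Fisher informations are at most $T$. Use (3.7) with $K=2$, $L=1$ for $t>n$, and zero costs for $t\le n$.

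The last $n$ entries of $\xi$ are independent, so

$$\sum_{t>n}I(\xi_t;\xi^{t-1})=I(\xi_{n+1},\dots,\xi_{2n};\xi^n)\le I(M;\xi^n)=o(n).$$

As $E\chi(\xi_t)=0$ for $t>n$, Pinsker's inequality gives $\varphi(\xi)=n-o(n)$.

Under $\eta$, decode $M$ and choose as $x_{t-1}$ the majority of the group containing $t$. The second and fourth moments of a sum of $\ell$ fair signs show that its mean absolute value is at least $\sqrt{\ell/3}$. With $c:=E\chi(1+N_1)>0$ we get $\varphi(\eta)\le n-cn/\sqrt{3\ell}+o(n)$. For large $n$, therefore,

$$\frac{\varphi(\xi)-\varphi(\eta)}T\ge\frac c8\sqrt\varepsilon\ge\frac c8\sqrt w.$$

## 4. Stability for stationary data

Let $\Xi$ be compact, and let $\xi$ and $\eta(n)$, $n\in\mathbb N$, be stationary processes indexed by $\mathbb Z$. We write $\varphi_T$ for the optimal value over stages $1,\dots,T$. A program is called *time-invariant* if $X_t$ and $c_t$ do not depend on $t$ and it belongs to $\mathcal P_T$ for all $T$. For a function $f$ and a probability measure $\lambda$ on $\Xi$, put

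$$v_f(\xi):=E\operatorname{Var}(f(\xi_1)\mid\xi_s,\ s\le0),\qquad H_\lambda(\xi):=E\,D(\mathcal L(\xi_1\mid\xi_s,\ s\le0)\,\|\,\lambda).$$

If $\Xi$ is finite and $\lambda$ is uniform, then $\log|\Xi|-H_\lambda$ is the Shannon entropy rate.

**THEOREM 4.1**

The following conditions are equivalent.

(i) $\displaystyle\lim_{n\to\infty}\limsup_{T\to\infty}\sup_{\mathcal P_T}|\varphi_T(\eta(n))-\varphi_T(\xi)|/T=0$.

(ii) For each time-invariant program, $\displaystyle\lim_{n\to\infty}\limsup_{T\to\infty}|\varphi_T(\eta(n))-\varphi_T(\xi)|/T=0$.

(iii) The finite-dimensional distributions of $\eta(n)$ converge weakly to those of $\xi$, and $v_f(\eta(n))\to v_f(\xi)$ for every Lipschitz function $f$.

They are implied by the following condition.

(iv) The finite-dimensional distributions converge as in (iii), and $H_\lambda(\eta(n))\to H_\lambda(\xi)<\infty$ for some $\lambda$.

If $\Xi$ is finite, then (i)–(iii) hold if and only if the finite-dimensional distributions and the Shannon entropy rates of $\eta(n)$ converge to those of $\xi$.

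*Proof*

We write $\eta$ for $\eta(n)$. Clearly (i) implies (ii).

*(ii) implies (iii).* By (2.1) and scaling, (ii) applies to every bounded cost $c\ge0$ that is Lipschitz in $z$, uniformly in $(u,x)$. For $X:=[\min f,\max f]$ and $c(u,x,z):=(u-f(z))^2$, martingale convergence gives $\varphi_T/T\to v_f$. Hence the $v_f$ converge.

Next equip $X:=\Xi^k$ with the sum $\|\cdot\|$ of the norms of its $k$ components. Let $F\ge0$ be 1-Lipschitz on $X$, and put

$$c(u,x,z):=F(x)+k\,\|x-(u_2,\dots,u_k,z)\|.$$

For a given policy, let $p_t$ be the value of the last norm at stage $t$. For $t\ge k$,

$$\|x_t-(\xi_{t-k+1},\dots,\xi_t)\|\le p_{t-k+1}+\dots+p_t.$$

The total cost is therefore at least $\sum_{t\ge k}F(\xi_{t-k+1},\dots,\xi_t)$. The policy with all $p_t=0$ attains this bound up to a constant independent of $T$. Thus $\varphi_T(\xi)/T\to EF(\xi^k)$, and likewise for $\eta$. This proves weak convergence.

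*(iii) implies (i).* The first step parallels the finite-horizon comparison of adapted topologies in [2]. For $t=t_n\to\infty$, call a sequence of couplings of $\xi^t$ and $\eta^t$ *close* if $E|\xi_{t-j}-\eta_{t-j}|\to0$ for each fixed $j\ge0$. Extend each coupling by one stage, using a measurably chosen $W_1$-optimal coupling of $\mathcal L(\xi_{t+1}\mid\xi^t)$ and $\mathcal L(\eta_{t+1}\mid\eta^t)$. We claim that this preserves closeness.

Fix a Lipschitz function $f$ and $\delta>0$. Choose $k$ and a continuous function $\Phi$ on $\Xi^k$ with

$$E(f(\xi_{k+1})-\Phi(\xi^k))^2\le v_f(\xi)+\delta.$$

For $t\ge k$, orthogonality, stationarity and (iii) give

$$E\big(E[f(\eta_{t+1})\mid\eta^t]-\Phi(\eta_{t-k+1},\dots,\eta_t)\big)^2\le E(f(\eta_{k+1})-\Phi(\eta^k))^2-v_f(\eta)\le\delta+o(1).$$

The same bound holds for $\xi$. Since $\Phi$ is uniformly continuous and $\delta$ is arbitrary, closeness implies

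$$E\big|E[f(\xi_{t+1})\mid\xi^t]-E[f(\eta_{t+1})\mid\eta^t]\big|\to0.$$

The 1-Lipschitz functions vanishing at a fixed point form a compact subset of $C(\Xi)$. By Kantorovich–Rubinstein duality, the expected $W_1$-distance of the two conditional laws tends to zero. This proves the claim.

Weak convergence and a diagonal argument provide $k_n\to\infty$ and couplings of $\xi^{k_n}$ and $\eta^{k_n}$ with $\sum_{j\le k_n}E|\xi_j-\eta_j|\to0$. For $t\ge k_n$, gluing gives a coupling $\pi_t$ of $\xi^t$ and $\eta^t$ whose last $k_n$ coordinates are coupled in this way. The $\pi_{t_n}$ are close for every choice of $t_n\ge k_n$.

Fix $m\in\mathbb N$ and simulate $\eta$ from $\xi$ as follows. Before stage $k_n$, follow an independent copy of $\eta$. At each stage $t=k_n+jm$, $j\geq0$, draw $S_t$ afresh from $\pi_t(\cdot\mid\xi^t)$. During the next $m-1$ stages extend it by the rule above, drawing each new entry conditionally on the new entry of $\xi$. This is a simulation, because the law of $\xi_{t+1}$ given $(\xi^t,S_t)$ is $\mathcal L(\xi_{t+1}\mid\xi^t)$.

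The claim applies to every choice of $t_n$. Hence the expected total distance over a group of $m$ stages is at most some $\varepsilon_n\to0$, uniformly in $j$. It follows that

$$\limsup_{T\to\infty}R(\xi^T,\eta^T)/T\le(K+L\varepsilon_n)/m.$$

The same couplings bound $R(\eta^T,\xi^T)$. Letting $n\to\infty$ and then $m\to\infty$, we obtain (i) from proposition 2.1.

*(iv) implies (iii).* The number $H_\lambda(\xi)$ is the supremum over $k$ of $D(\mathcal L(\xi^{k+1})\,\|\,\mathcal L(\xi^k)\otimes\lambda)$. Given $\delta>0$, the variational formula for relative entropy provides $k$ and a continuous function $\omega$ on $\Xi^{k+1}$ with

$$E\omega(\xi^{k+1})-\log E\int\exp\omega(\xi^k,z)\,\lambda(dz)\ge H_\lambda(\xi)-\delta.$$

Normalize $\exp\omega(u,\cdot)$ to a $\lambda$-density $g(\cdot\mid u)$. Then $g$ is positive and continuous, and Jensen's inequality gives $E\log g(\xi_{k+1}\mid\xi^k)\ge H_\lambda(\xi)-\delta$. By (iv),

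$$E\,D\big(\mathcal L(\eta_{k+1}\mid\eta_s,\ s\le k)\,\|\,g(\cdot\mid\eta^k)\lambda\big)=H_\lambda(\eta)-E\log g(\eta_{k+1}\mid\eta^k)\le\delta+o(1).$$

Put $\Phi(u):=\int f(z)g(z\mid u)\,\lambda(dz)$. Orthogonality and Pinsker's inequality yield

$$0\le E(f(\eta_{k+1})-\Phi(\eta^k))^2-v_f(\eta)\le2\|f\|_\infty^2\delta+o(1),$$

and the same holds for $\xi$. As $\Phi$ is continuous, the expectations converge. Since $\delta$ is arbitrary, $v_f(\eta)\to v_f(\xi)$.

*Finite $\Xi$.* Sufficiency is (iv) with uniform $\lambda$. For necessity it remains to derive convergence of the entropy rates $\bar H$ from (ii). Let $X$ be the simplex of probability vectors on $\Xi$, and for $\delta>0$ put

$$c(u,x,z):=\log(1+\delta)-\log(u(z)+\delta).$$

Choosing the conditional law of the next entry as the decision gives an upper bound for the value. Gibbs' inequality for the probability vector $(u+\delta)/(1+\delta|\Xi|)$ gives a lower bound. For every stationary process they yield

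$$\bar H-\log(1+\delta|\Xi|)\le\lim_{T\to\infty}\varphi_T/T-\log(1+\delta)\le\bar H.$$

The limit exists because the optimal expected cost of stage $t$ is nonincreasing in $t$. Hence (ii) implies $\limsup_n|\bar H(\eta)-\bar H(\xi)|\le\log(1+\delta|\Xi|)$ for every $\delta>0$. □

*Remark 4.2*

Let $\Xi$ be finite, and let $\eta(n)$ be the stationary Markov chain of order $n$ that has the same $(n+1)$-dimensional distributions as $\xi$. Its entropy rate is the conditional entropy of $\xi_{n+1}$ given $\xi^n$, which converges to the entropy rate of $\xi$. Theorem 4.1(i) therefore holds for these approximations of every stationary process, ergodic or not.

The per-stage Wasserstein distance for the Hamming cost is Ornstein's $\bar d$-distance. By corollary 3.3, convergence in $\bar d$ always implies (i). By Ornstein's theory (see [21]), an ergodic process $\xi$ is a stationary coding of an independent identically distributed sequence exactly when every sequence of ergodic processes converging to it in distribution and entropy rate also converges in $\bar d$. Among ergodic finite-valued processes, these are therefore precisely the ones at which Wasserstein convergence is both necessary and sufficient for long-run stability.

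## References

[1] B. Acciaio, S. Hou and G. Pammer, Estimating causal distances with non-causal ones, arXiv:2506.22421 (2025).

[2] J. Backhoff-Veraguas, D. Bartl, M. Beiglböck and M. Eder, All adapted topologies are equal, Probab. Theory Related Fields 178 (2020) 1125–1172.

[3] J. Backhoff, M. Beiglböck, Y. Lin and A. Zalashko, Causal transport in discrete time and applications, SIAM J. Optim. 27 (2017) 2528–2562.

[4] J. Blanchet, M. Larsson, J. Park and J. Wiesel, Bounding adapted Wasserstein metrics, arXiv:2407.21492 (2024).

[5] A. Blum and C. Burch, On-line learning and the metrical task system problem, Machine Learning 39 (2000) 35–58.

[6] R. Crandall, Some notes on steganography, manuscript (1998).

[7] O. Fiedler and W. Römisch, Stability in multistage stochastic programming, Ann. Oper. Res. 56 (1995) 79–93.

[8] O. Gossner, P. Hernández and A. Neyman, Optimal use of communication resources, Econometrica 74 (2006) 1603–1636.

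[9] L. Gross, Logarithmic Sobolev inequalities, Amer. J. Math. 97 (1975) 1061–1083.

[10] H. Heitsch, W. Römisch and C. Strugarek, Stability of multistage stochastic programs, SIAM J. Optim. 17 (2006) 511–525.

[11] C. Küchler, On stability of multistage stochastic programs, SIAM J. Optim. 19 (2008) 952–968.

[12] L. Le Cam, Sufficiency and approximate sufficiency, Ann. Math. Statist. 35 (1964) 1419–1455.

[13] S.K. Leung-Yan-Cheong and M.E. Hellman, The Gaussian wire-tap channel, IEEE Trans. Inform. Theory 24 (1978) 451–456.

[14] J.L. Massey, Causality, feedback and directed information, in: *Proc. Int. Symp. on Information Theory and Its Applications* (1990) pp. 303–305.

[15] J.W. Mikkelsen, Randomization can be as helpful as a glimpse of the future in online computation, arXiv:1511.05886 (2015).

[16] F. Otto and C. Villani, Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality, J. Funct. Anal. 173 (2000) 361–400.

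[17] H.H. Permuter, Y.-H. Kim and T. Weissman, Interpretations of directed information in portfolio theory, data compression, and hypothesis testing, IEEE Trans. Inform. Theory 57 (2011) 3248–3259.

[18] G.Ch. Pflug and A. Pichler, A distance for multistage stochastic optimization models, SIAM J. Optim. 22 (2012) 1–23.

[19] Y. Polyanskiy and Y. Wu, Wasserstein continuity of entropy and outer bounds for interference channels, IEEE Trans. Inform. Theory 62 (2016) 3992–4002.

[20] M. Raginsky and I. Sason, Concentration of measure inequalities in information theory, communications, and coding, Found. Trends Commun. Inf. Theory 10 (2013) 1–246.

[21] P.C. Shields, *The Ergodic Theory of Discrete Sample Paths* (American Mathematical Society, Providence, 1996).

[22] M. Sion, On general minimax theorems, Pacific J. Math. 8 (1958) 171–176.
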